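# One Energy Identity Suffices: A Short Stability Proof for Vision-Based Cooperative Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong, Tang, Jiang, Johansson and Mårtensson introduced a decentralized observer with which connected vehicles estimate their poses from camera bearings and their neighbors' estimates. They showed that, on an acyclic sensing graph and under uniform observability, the estimation error is locally exponentially stable. Their proof combines a nonlinear Riccati observer theorem, a cascade argument and an induction over the vehicles. This paper gives a self-contained proof that needs none of the three. One scalar identity bounds the Riccati solutions from above and below, and also gives the decay of a single Lyapunov function for the whole network. We keep the standing hypotheses of the Riccati framework used in the original proof: gains and output matrices are bounded, and weights are bounded and uniformly positive definite. Two examples show that the theorem fails if the output matrix may be unbounded or if the process weight may tend to zero.

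## I. Introduction

An automated vehicle at a crowded intersection may lose both its satellite fix and its view of nearby landmarks. Wong et al. [1] address this by letting vehicles serve as landmarks for one another. Each vehicle measures bearings in its own frame, receives its neighbors' pose estimates, and runs a Riccati observer. The main theorem of [1] states that the resulting errors are locally exponentially stable when the graph is acyclic and each vehicle is uniformly observable along its true motion.

The only earlier proof of this theorem known to us is the one in [1]. It has three layers. A theorem of Hamel and Samson [2, Theorem 3.1] handles a vehicle whose neighbors make no error. A cascade argument then admits the neighbors' errors, and an induction runs through the graph. Most of the work lies in the first layer, which requires the Riccati solution to remain bounded and well conditioned (see the accounts in [3], [4]). General bounds of this kind are a subject of their own [5], [6]. Here they must also survive a feedback loop, because the Riccati equation of a vehicle depends on its own estimate and on those of its neighbors.

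In this paper, we replace the three layers by one computation. The contributions are:

1. we obtain both Riccati bounds along the perturbed trajectory from two scalar differential inequalities, without quoting any result on Riccati equations;
2. we treat all vehicles at once, with one small parameter that absorbs both the coupling and the nonlinear terms;
3. we show by example that two uniformity conditions, which [1] inherits from [2] without listing them, cannot be removed.

Section II reviews the earlier ideas that we use and fixes notation. Section III gives the model. Section IV states the observer, the identity and the theorem. Section V contains the two examples, which the proof does not use, and Section VI concludes. The complete proof is in the Appendix.

## II. Preliminaries

### A. Riccati Observers

Our ingredients have precedents, and the contribution is their combination into a short complete argument.

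The Lyapunov function $x^\top P^{-1}x$ is classical. Its derivative for gains $k\ge 1/2$ is computed in [5, Section II-B]. Krener [7] uses it for the extended Kalman filter, following [8], and bounds $P$ and $P^{-1}$ through two auxiliary optimal control problems.

We instead bound $P^{-1}$ from above first, and then treat the quadratic term in its equation as exponential forgetting. To the best of our recollection, a matrix form of this device appears in the analysis of the high-gain Kalman filter by Gauthier and Kupka [9]. Rescaling a triangular system by powers of one parameter is also classical, for example in high-gain observers [10]. The kinematic expansions in Appendices A and B follow [1], [2] and are derived again here.

### B. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|u|_Q^2=u^\top Qu$. Inequalities between symmetric matrices are inequalities of quadratic forms. For $w,z\in\mathbb R^3$ and a unit vector $g$, let $S(w)z=w\times z$ and $\Pi_g=I-gg^\top$. Time signals are measurable, and differential relations hold almost everywhere.

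A bounded pair $(A(t),C(t))$ is *uniformly observable* if there are $\delta,\mu>0$ such that every solution of $\dot u=Au$ satisfies
$$
\int_t^{t+\delta}|C(s)u(s)|^2\,ds\ \ge\ \mu\,|u(t)|^2\qquad\text{for all }t\ge0. \tag{1}
$$
This is the usual lower bound on the observability Gramian.

### C. Graph Theory

The agents are the vertices $1,\dots,n$ of a directed graph. The set $\mathcal N_i$ consists of the agents that $i$ observes.

**Assumption 2.1.** The graph is acyclic. Its vertices are the landmarks $\mathcal V_l=\{1,\dots,n_l\}$ and the vehicles $\mathcal V_f=\{n_l+1,\dots,n\}$, where $3\le n_l<n$. Landmarks have no neighbors, and the numbering satisfies $\mathcal N_i\subseteq\{1,\dots,i-1\}$.

## III. Problem Formulation

Agent $i$ has orientation $R_i\in SO(3)$ and position $p_i$, expressed in its body frame. Its inertial position is $\bar p_i=R_ip_i$. The motion and the bearings are
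$$
\dot R_i=R_iS(\omega_i),\qquad \dot p_i=-S(\omega_i)p_i+v_i,\qquad
g_{ij}=\frac{p_i-R_i^\top\bar p_j}{|p_i-R_i^\top\bar p_j|}. \tag{2}
$$

**Assumption 3.1.** The velocities $v_i,\omega_i$ are bounded, and no two agents are ever at the same point. Each vehicle $i$ measures $v_i$, $\omega_i$ and $g_{ij}$, and receives the estimate $(\hat R_j,\hat p_j)$, for all $j\in\mathcal N_i$. Landmarks may move, and their estimates are exact.

Let $\tilde R_i=\hat R_i^\top R_i$ have unit quaternion $\Lambda_i=(\mathring\lambda_i,\lambda_i)$, with scalar part $\mathring\lambda_i\ge0$. Put $\tilde p_i=p_i-\hat p_i$ and
$$
x_i=(2\lambda_i,\tilde p_i)\in\mathbb R^6,\qquad x=(x_i)_{i\in\mathcal V_f}.
$$
For a landmark $j$ we have $x_j=0$.

**Problem 3.1.** Prove directly that, under uniform observability, the observer of [1] makes $x=0$ locally exponentially stable.

## IV. Stability of Vision-Based Cooperative Localization

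For a vehicle $i$ and $j\in\mathcal N_i$, set
$$
z_{ij}=\hat R_i^\top\hat R_j\hat p_j,\qquad z^*_{ij}=R_i^\top\bar p_j .
$$
The innovation $\nu_i$ and the matrices $C_i$, $C_i^*$ are formed by stacking, over $j\in\mathcal N_i$, the blocks
$$
\nu_{ij}=\Pi_{g_{ij}}(z_{ij}-\hat p_i),\quad
C_{ij}=\Pi_{g_{ij}}\begin{bmatrix}-S(z_{ij})&I\end{bmatrix},\quad
C^*_{ij}=\Pi_{g_{ij}}\begin{bmatrix}-S(z^*_{ij})&I\end{bmatrix}.
$$
With $A_i=\operatorname{diag}(-S(\omega_i),-S(\omega_i))$, the observer of [1] is
$$
\begin{aligned}
\dot{\hat R}_i&=\hat R_iS(\omega_i+K_{i,1}\nu_i),\\
\dot{\hat p}_i&=-S(\omega_i)\hat p_i+v_i+K_{i,2}\nu_i,\\
\dot P_i&=A_iP_i+P_iA_i^\top-P_iC_i^\top Q_iC_iP_i+V_i,\qquad P_i(0)>0.
\end{aligned} \tag{3}
$$
Here $K_{i,1}$ and $K_{i,2}$ are the first and last three rows of $K_i=k_iP_iC_i^\top Q_i$.

The inverse $M_i=P_i^{-1}$ satisfies
$$
\dot M_i=-M_iA_i-A_i^\top M_i+C_i^\top Q_iC_i-M_iV_iM_i .
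$$
Hence every absolutely continuous curve $u(t)\in\mathbb R^6$ obeys the *energy identity*
$$
\frac{d}{dt}\,u^\top M_iu=|C_iu|_{Q_i}^2-|M_iu|_{V_i}^2+2u^\top M_i(\dot u-A_iu). \tag{4}
$$

**Theorem 4.1** (Wong et al. [1]). *Consider (2) and (3) under Assumptions 2.1 and 3.1. Suppose that, for some $0<a\le b$, all vehicles $i$ and all times,*
$$
aI\le Q_i,\ V_i,\ P_i(0)^{-1}\le bI,\qquad \tfrac12\le k_i\le b,\qquad \|C_i^*\|\le b, \tag{5}
$$
*and that each pair $(A_i,C_i^*)$ satisfies (1) with constants $\delta,\mu$. Then there are $r,N,\beta>0$ such that, whenever $|x(0)|\le r$, the solution exists for all $t\ge0$ and*
$$
|x(t)|\le Ne^{-\beta t}|x(0)|. \tag{6}
$$
*The rate $\beta$ depends only on $a,b,\delta,\mu$. The constants $r$ and $N$ depend also on $n$.*

The proof is given in the Appendix.

**Remark 4.1** (Hypotheses). Condition (5) imposes no tuning restriction, since $a$ and $b$ are arbitrary. Common constants $a,b,\delta,\mu$ can be chosen because there are finitely many vehicles.

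The statement in [1] does not say explicitly that $C_i^*$ and $Q_i$ are bounded, or that $V_i$ is positive definite uniformly in time. These are standing hypotheses of the result of [2] that it applies; see [3, Section II-D]. The bound on $Q_i$ is automatic for constant weights, and Section V shows that the theorem is false without either of the other two conditions. Our statement also admits $k_i=1/2$ and nondiagonal $Q_i$.

**Remark 4.2** (Switching links). Suppose that links $(i,j)$ with $j<i$ appear and disappear on a given measurable schedule. Replace $\Pi_{g_{ij}}$ by $0$ while a link is absent. The proof applies unchanged, provided that (1) and (5) hold for the resulting matrices $C_i^*$. In [1], switching is examined experimentally.

## V. Two Limiting Scenarios

This section justifies the uniformity conditions discussed in Remark 4.1. Here $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$.

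### A. Setup

A single vehicle rests at $(0,-1,0)$ with $R=I$, so $A=0$. It observes every landmark and uses $k=1$, $Q=I$ and $P(0)=I$. Write $x=(\theta,\tilde p)$. A landmark at $z$ contributes the block $\Pi_g(\theta\times z+\tilde p)$ to $C^*x$.

Three landmarks are fixed at $0$ and $(\pm1,0,0)$. The first block vanishes only if $\tilde p=(0,\tau,0)$ for some $\tau$. The other two then vanish only if $(0,\tau\pm\theta_3,\mp\theta_2)$ is parallel to $(\pm1,1,0)$, which forces $\tau=\theta_2=\theta_3=0$. The common kernel of these three blocks is therefore the $\theta_1$-axis.

If (6) held, differentiating with respect to $x(0)$ at $0$ would give exponential decay for the variational equation
$$
\dot x=-M^{-1}Gx,\qquad \dot M=G-MVM,\qquad G=C^{*\top}C^* .
$$
Along this equation, $\eta=Mx$ satisfies $\dot\eta=-MV\eta$, and $|x|\ge|\eta|/\|M\|$.

### B. Scenarios and Results

**1) Fading weight.** Add a fixed landmark at $(0,0,1)$. Its block does not vanish on the $\theta_1$-axis, so $G$ is constant and positive definite, and (1) holds. Take $V=e^{-t}I$, which is bounded, continuous and positive definite at each time.

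Since $\dot M\le G$, we have $\|M\|=O(t)$. Thus $\|MV\|$ is integrable, and a nonzero $\eta$ stays bounded away from zero. So $|x|$ decays no faster than a multiple of $1/t$, and (6) fails.

**2) Escaping landmarks.** Instead take $V=I$ and add two landmarks at $\pm\ell(t)$, where $\ell=(t+2,\,1+\sin t,\,0)$. All velocities are bounded, but $C^*$ is not.

All bearings are horizontal, so the vertical component of the block of $\ell$ is $\ell_2\theta_1-\ell_1\theta_2+\tilde p_3$. This is $\theta_1\sin t$ plus an affine function of $t$. The $L^2[t,t+2\pi]$ distance from the sine to the affine functions is positive, continuous and periodic in $t$, hence bounded below. Together with the fixed landmarks, this gives (1) with $\delta=2\pi$.

The horizontal components do not involve $\theta_1,\theta_2$, and the cross terms with $\tilde p_3$ cancel between opposite landmarks. So $G$ and $M$ have a decoupled $2\times2$ block in $(\theta_1,\theta_2)$. On this block,
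$$
\theta^\top G\theta=2\theta_2^2+2(\ell_2\theta_1-\ell_1\theta_2)^2,\qquad \dot M=G-M^2 .
$$
For a constant unit vector $u$, the function $f=u^\top Mu$ satisfies $\dot f\le O(t^2)-f^2$. Hence $\|M\|=O(t)$.

Next take $u=(1,h)$ with $h=\ell_2/\ell_1\in[0,1]$. Both $h$ and $\dot h$ are $O(1/t)$, so (4) gives
$$
\dot f\le 2h^2+2\dot h^2-\tfrac12|Mu|^2\le O(t^{-2})-\tfrac14f^2 .
$$
Thus $f\to0$, and $M_{11}\le 2f+2h^2\|M\|\to0$.

Finally, $\dot M_{12}=-2\ell_1\ell_2-(\operatorname{tr}M)M_{12}$ and $M_{12}(0)=0$ give $M_{12}\le0$. The equation $\dot\eta=-M\eta$ therefore preserves the nonnegative quadrant. Starting from $\eta(0)=(1,0)$, we get $\dot\eta_1\ge-M_{11}\eta_1$. Hence $|x|\ge\eta_1/\|M\|\ge e^{-o(t)}$, and (6) fails again.

## VI. Conclusion

Under the standing hypotheses of the Riccati framework, the stability theorem of [1] follows from first-order kinematics and the identity (4). Applied to solutions of $\dot u=A_iu$, the identity bounds the Riccati solutions. Applied to the rescaled errors, it gives exponential decay. The radius $r$ obtained in this way shrinks quickly as $n$ grows, and realistic estimates of the region of attraction would need a finer analysis.

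## VII. Appendix

Throughout, $|x|\le1$. The constants in $O(\cdot)$ depend only on $n,a,b,\delta,\mu$.

### A. Rotation Matrix

Since $\mathring\lambda_i=\sqrt{1-|\lambda_i|^2}$, Rodrigues' formula gives
$$
\tilde R_i=I+2\mathring\lambda_iS(\lambda_i)+2S(\lambda_i)^2=I+S(2\lambda_i)+O(|x_i|^2). \tag{7}
$$
Put $\sigma=K_{i,1}\nu_i$. By (2) and (3), $\dot{\tilde R}_i=\tilde R_iS(\omega_i)-S(\omega_i+\sigma)\tilde R_i$. In terms of quaternion products, this reads $2\dot\Lambda_i=\Lambda_i\,(0,\omega_i)-(0,\omega_i+\sigma)\,\Lambda_i$. Its vector part, and the equation for the position error, are
$$
2\dot\lambda_i=-S(\omega_i)2\lambda_i-\mathring\lambda_i\sigma+\lambda_i\times\sigma,\qquad
\dot{\tilde p}_i=-S(\omega_i)\tilde p_i-K_{i,2}\nu_i .
$$
Therefore
$$
\dot x_i=A_ix_i-K_i\nu_i+O(|x|\,|K_i\nu_i|). \tag{8}
$$

### B. Representation of the Innovation

Let $j\in\mathcal N_i$. A unit vector $w$ orthogonal to $g_{ij}$ and $z^*_{ij}$ satisfies $|w^\top\Pi_{g_{ij}}S(z^*_{ij})|=|z^*_{ij}|$. Hence $|p_j|=|z^*_{ij}|\le\|C_i^*\|\le b$.

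It follows that $\hat R_j\hat p_j=R_j\tilde R_j^\top(p_j-\tilde p_j)=\bar p_j+O(|x_j|)$. Multiplying by $\hat R_i^\top=\tilde R_iR_i^\top$ and using (7), we get
$$
z_{ij}=z^*_{ij}-S(z^*_{ij})\,2\lambda_i+O(|x_i|^2+|x_j|).
$$
Also $\Pi_{g_{ij}}(p_i-z^*_{ij})=0$ by (2), so $\nu_{ij}=\Pi_{g_{ij}}(z_{ij}-z^*_{ij}+\tilde p_i)$. These two relations give
$$
C_i=C_i^*+O(|x|),\qquad \nu_i=C_ix_i+O\Big(|x|^2+\sum_{j<i}|x_j|\Big). \tag{9}
$$

### C. Proof of Theorem 4.1

Let $\varepsilon\in(0,1]$ be small, depending only on $n,a,b,\delta,\mu$. The two conditions on it appear below. Consider a solution that starts in the open set
$$
\Omega=\{(x,(M_i)_{i\in\mathcal V_f}):\ |x|<\varepsilon^n,\ M_i>0\},
$$
and let $[0,T)$ be its maximal interval of existence in $\Omega$. All estimates are made on this interval.

By (9), we can take $\varepsilon$ so small that
$$
\|C_i-C_i^*\|\le\tfrac12\sqrt{\mu/\delta}. \tag{10}
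$$

**Bounds on $M_i$.** Since $A_i$ is skew-symmetric, solutions of $\dot u=A_iu$ have constant length. In particular, (1) and (5) give $\mu\le b^2\delta$, so $\|C_i\|\le2b$.

Take such a solution with $|u|=1$, and put $f=u^\top M_iu$. At any given time $u$ can be any unit vector, so bounds on $f$ are bounds on $M_i$. By (4),
$$
\dot f=|C_iu|^2_{Q_i}-|M_iu|_{V_i}^2,\qquad a\le f(0)\le b .
$$
From $|M_iu|\ge f$ we get $\dot f\le4b^3-af^2$. Hence
$$
M_i\le\overline mI,\qquad \overline m:=2b\sqrt{b/a}. \tag{11}
$$
This in turn gives $|M_iu|^2\le\overline mf$. So $\dot f\ge a|C_iu|^2-\gamma f$ with $\gamma=b\overline m$, and
$$
f(t)\ge ae^{-\gamma t}+a\int_0^te^{-\gamma(t-s)}|C_iu|^2\,ds .
$$
For $t\le\delta$, keep only the first term. For $t>\delta$, keep only the integral over $[t-\delta,t]$. By (1), (10) and the triangle inequality, the $L^2$ norm of $C_iu$ on that interval is at least $\sqrt\mu-\frac12\sqrt\mu$. In both cases,
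$$
M_i\ge\underline mI,\qquad \underline m:=ae^{-\gamma\delta}\min\{1,\mu/4\}. \tag{12}
$$

**Decay of the error.** By (12), $K_i=O(1)$. So (8) and (9) give
$$
\dot x_i=(A_i-K_iC_i)x_i+O\Big(|x|^2+\sum_{j<i}|x_j|\Big).
$$
Rescale by $\xi_i=\varepsilon^ix_i$, so that $\varepsilon^n|x|\le|\xi|\le|x|$. Since $|x|<\varepsilon^n$, we have $\varepsilon^i|x|^2\le\varepsilon|\xi|$. For $j<i$, we have $\varepsilon^i|x_j|\le\varepsilon|\xi|$. Thus both kinds of remainder become small:
$$
\dot\xi_i-A_i\xi_i=-K_iC_i\xi_i+O(\varepsilon|\xi|).
$$
Let $W=\sum_{i\in\mathcal V_f}\xi_i^\top M_i\xi_i$. Apply (4) with $u=\xi_i$, and use $M_iK_i=k_iC_i^\top Q_i$ and $k_i\ge\frac12$:
$$
\dot W=\sum_{i\in\mathcal V_f}\Big((1-2k_i)|C_i\xi_i|_{Q_i}^2-|M_i\xi_i|_{V_i}^2\Big)+O(\varepsilon|\xi|^2)
\ \le\ -(a\underline m^2-c\varepsilon)|\xi|^2 .
$$
Here $c$ depends only on $n,a,b,\delta,\mu$. Fix $\varepsilon$ so that also $c\varepsilon\le a\underline m^2/2$. Then $\dot W\le-2\beta W$, and (6) holds on $[0,T)$ with
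$$
\beta=\frac{a\underline m^2}{4\overline m},\qquad N=\varepsilon^{-n}\sqrt{\overline m/\underline m}.
$$

Finally, let $|x(0)|\le r:=\varepsilon^n/(2N)$. Then $|x|\le\varepsilon^n/2$ on $[0,T)$. By (11) and (12), the solution remains in a compact subset of $\Omega$, so $T=\infty$. $\blacksquare$
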